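# Monte-Carlo planning as monotone policy improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaZero and its successors rely on two premises: search improves the prior policy, and more search improves it further. With sampled evaluations, both can fail. We ask whether some search algorithm satisfies them exactly, at every budget and on every instance. We study finite-horizon, turn-based, zero-sum stochastic games with a simulator, bounded rewards, arbitrary state spaces, and a prior whose probabilities have a known positive lower bound. We construct a planner that, in expectation over a match played from both sides, never loses to the prior or to itself at a smaller budget. For a fixed horizon and prior bound, its exploitability with $N$ simulator calls is $\tilde O(N^{-1/2})$, which is optimal up to logarithms. In single-agent problems, we show that *any* planner can be made monotone with polynomial overhead. In contrast, no planner with a hard budget can both converge to optimal play and be monotone in the value it guarantees against a worst-case opponent.

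## 1 Introduction

Search is the policy improvement step of AlphaZero and MuZero (Silver et al., 2018; Schrittwieser et al., 2020). A network proposes a prior, search refines it, and the result is used to act and to train the network. Progress is usually measured by matches between versions of the same agent.

Grill et al. (2020) showed that AlphaZero's visit counts approximate the solution $\bar\pi$ of a regularized policy optimization problem. They also found that using $\bar\pi$ directly helps at low budgets. Their view explains why search should improve the prior when its Q-values are correct. However, search Q-values are noisy, and additional search has long been known to make some decisions worse. This is called *pathology* (Beal, 1980; Nau, 1983), and it also affects Monte-Carlo tree search (Nguyen and Ramanujan, 2024). Those results concern particular algorithms. We ask whether pathology can be avoided at all.

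The answer depends on how strength is measured.

1. **In match play, it can be avoided at a near-optimal rate** (Theorem 1). One planner, at any budget, scores at least evenly against itself at every smaller budget, in every game of our setting. For a fixed horizon and prior bound, its exploitability is $\tilde O(N^{-1/2})$.
2. **Against a worst-case opponent, it cannot** (Theorem 2). This already holds for games with two moves. If a planner has error $O(N^{-1/2})$ on these games, then increasing its budget sometimes costs $\Omega(N^{-1/2})$.
3. **In single-agent problems, it can be removed from any planner** (Theorem 3). The overhead is polynomial, including in the horizon.

Section 2 gives the setting and earlier guarantees. Section 3 treats games and Section 4 treats the conversion of existing planners. The longer proofs are in the appendices.

## 2 Background

A *game* has a standard Borel state space, a finite action set $\mathcal A$, and a horizon $H$. Each state $x$ has a *height* $h\le H$, the number of moves left. States of height $0$ carry a reward in $[0,1]$. Every other state belongs to the maximizer ($\sigma(x)=1$) or to the minimizer ($\sigma(x)=-1$). Action $a$ leads to a state of height $h-1$ drawn from $P(\cdot|x,a)$. Random or intermediate rewards can be stored in the state, provided that their total lies in $[0,1]$.

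Let $J_x(y,z)$ be the expected reward from $x$ when the maximizer follows policy $y$ and the minimizer follows $z$. Let $V^\star$ and $Q^\star$ be the minimax values. A Markov decision process (MDP) is a game with $\sigma\equiv1$, and there we write $V^y$ and $Q^y$ for the values of $y$. We write $Pf(x,a)$ for the mean of $f$ at the next state.

Throughout, the prior satisfies $\pi_\theta(a|x)\ge2^{-\ell}$ for a known integer $\ell\ge1$.

A *planner* receives a state $x$ and a budget $N$. It can read the height, owner, prior and reward of the states it has seen. It draws at most $N$ transitions from a simulator of $P$ and returns an action. It is run afresh at each move. It therefore defines a policy $y_N$, where $y_N(\cdot|x)$ is the law of the returned action.

### 2.1 Search as regularized policy optimization

Given Q-values $\mathbf q$, Grill et al. (2020) define
$$
\bar\pi\triangleq\arg\max_{\mathbf y}\big[\mathbf q^{\mathsf T}\mathbf y-\lambda\,\mathrm{KL}[\pi_\theta,\mathbf y]\big]=\frac{\lambda\,\pi_\theta}{\alpha-\mathbf q},
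$$
where $\mathbf y$ ranges over the simplex and $\alpha$ normalizes the result. AlphaZero corresponds to $\lambda$ of order $N^{-1/2}$. This distribution is a form of inverse gap weighting (Abe and Long, 1999).

Take two actions with a uniform prior and $q_1-q_2=2d$, and set $\lambda=2s$. Solving for $\alpha$ gives
$$
\bar\pi_1-\bar\pi_2=g(d/s),\qquad g(u)\triangleq\frac{u}{1+\sqrt{1+u^2}}. \tag{1}
$$

### 2.2 Improvement guarantees

Danihelka et al. (2022) modified AlphaZero so that it improves the prior when action values are correctly evaluated. Later search methods are also designed around improvement operators (Oren et al., 2026). Conservative policy iteration handles sampling error with high probability (Kakade and Langford, 2002). For a single decision, learning rules that never lose in expectation were studied by Cross (1973) and Börgers et al. (2004).

The closest analogue of our question is monotone learning, where more data should never increase the expected error (Viering et al., 2019). Pestov (2022) and Bousquet et al. (2022) showed that this is achievable in classification, the latter by converting an arbitrary learner.

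Planning without dependence on the number of states begins with Kearns et al. (2002). Multilevel Monte-Carlo (Giles, 2008) has since improved the dependence on accuracy (Beck et al., 2023; Meunier et al., 2025). At fixed depth it gives rates close to $N^{-1/2}$ (Syed and Wang, 2023), so that exponent is not itself new. To our knowledge, no convergent planner for stochastic games was known to be monotone across all budgets.

## 3 Search as monotone policy improvement

### 3.1 Notation

The *margin* of $y$ over $z$ in a match played from both sides is
$$
\Delta_x(y,z)\triangleq J_x(y,z)-J_x(z,y).
$$
The *exploitability* of $y$ at $x$ is the larger of $V^\star(x)-\inf_zJ_x(y,z)$ and $\sup_zJ_x(z,y)-V^\star(x)$.

**Definition 1** (*monotone planner*). A planner is monotone if $y_0=\pi_\theta$ and $\Delta_x(y_N,y_M)\ge0$ for all $N\ge M\ge0$, all games and all states $x$.

In an MDP, the condition reads $V^{y_N}\ge V^{y_M}$ at every state. The definition concerns expected values and allows no error term.

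### 3.2 Improvement forces regularization

We first give a converse to the view of Section 2.1. Any search that always improves the prior must stay close to it in KL-divergence.

**Proposition 1.** *Consider one maximizing decision with Bernoulli rewards of means $\mathbf q$. Suppose that a planner with budget $N$ has a policy $y(\mathbf q)$ such that $\mathbf q^{\mathsf T}y(\mathbf q)\ge\mathbf q^{\mathsf T}\pi_\theta$ for all $\mathbf q$. Then $y(v\mathbf 1)=\pi_\theta$ for $v\in(0,1)$. For $\mathbf q\in[\frac14,\frac34]^{\mathcal A}$,*
$$
\max\big\{\mathrm{KL}[\pi_\theta,y(\mathbf q)],\ \mathrm{KL}[y(\mathbf q),\pi_\theta]\big\}\le\tfrac43N(\max\mathbf q-\min\mathbf q)^2 .
$$

*Proof.* The map $y$ is polynomial, hence continuous. Taking $\mathbf q=v\mathbf 1+\varepsilon\mathbf w$ and $\varepsilon\downarrow0$ gives $\mathbf w^{\mathsf T}(y(v\mathbf 1)-\pi_\theta)\ge0$ for every $\mathbf w$. This proves the first claim.

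Now let $v$ be the midpoint of the range of $\mathbf q$. In either direction, one sample contributes a divergence of at most $\frac{16}3(q_a-v)^2$ between the instances $\mathbf q$ and $v\mathbf 1$. The chain rule and data processing conclude. ∎

The first claim parallels the unbiasedness condition of Börgers et al. (2004).

**Remark.** Near a tie, $\mathrm{KL}[\pi_\theta,\bar\pi]\sim\mathrm{Var}_{\pi_\theta}(\mathbf q)/(2\lambda^2)$. AlphaZero's order $\lambda\asymp N^{-1/2}$ is therefore the smallest compatible with this bound. The bound also shows that choosing an action of prior $2^{-\ell}$ and advantage $\varepsilon$ half of the time takes $\Omega(\ell/\varepsilon^2)$ calls for large $\ell$. Some lower bound on the prior is thus needed for a uniform rate.

The requirement at ties is easy to violate. Under a uniform prior, let one action pay $1/3$ surely and the other pay $1$ with probability $1/3$. Evaluate each once and act with $\bar\pi$. The expected bias towards the first action is
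$$
\tfrac13\big(2g(\tfrac1{6s})-g(\tfrac1{3s})\big)>0,
$$
since $g$ is strictly concave on $[0,\infty)$. The bias remains positive if the second action is made slightly better, and the search is then worse than the prior. Softmax and greedy selection fail in the same way.

### 3.3 A monotone planner for games

**Theorem 1.** *Let $L=H\ell$. There is a monotone planner whose exploitability, in every game, at every state and for every $N\ge2$, is at most*
$$
\frac{(C\log N)^{L}}{\sqrt N},
$$
*where $C$ is an absolute constant.*

*The planner changes only at the budgets $N_k=\ell\,4^k(2k+2)^{2L}$, $k\ge8$. If $M<N_k\le N$ for some such $k$, then $\Delta_x(y_N,y_M)>0$, unless all pairs of policies have the same value from $x$.*

Even without monotonicity, the exponent $1/2$ cannot be improved for two Bernoulli actions, and an exponential dependence on the horizon is unavoidable (Kearns et al., 2002).

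Appendix A.4 reduces the theorem to games with actions $\{-1,+1\}$ and a uniform prior. We assume this form for the rest of the subsection. Define
$$
d(x)\triangleq\tfrac12\big(Q^\star(x,+1)-Q^\star(x,-1)\big),\qquad\delta(x)\triangleq|d(x)| .
$$
With $\operatorname{sign}(0)=1$, the action $\sigma(x)\operatorname{sign}d(x)$ is optimal. A policy has *bias* $\beta(x)$ if it plays this action with probability $(1+\beta(x))/2$. We write $x=x_0,x_1,\dots,x_h$ for a rollout of the prior from a state of height $h$.

Fix $B=2^{25}$ and $\eta=1/120$. For a scale $s>0$, let $s_h=B^hs$ and
$$
u_s(x)\triangleq\frac{\delta(x)}{s_h},\qquad
t_s(x)\triangleq\min\{u_s(x),1\}^2,\qquad
T_s(x)\triangleq\sum_{j=0}^{h-1}(4B)^{-j}\,\mathbb E\,t_s(x_j).
$$
The quantity $T_s(x)\le2$ measures how much the remaining moves matter at scale $s$.

**Definition 2** (*tracking*). A policy tracks $\bar\pi$ at scale $s$ if, at every nonterminal state,
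$$
\max\{u_s,1\}\,\big|\beta-g(u_s)\big|\le\eta\sqrt{T_s}. \tag{2}
$$
The prior tracks $\bar\pi$ at scale $\infty$, where $u_\infty=T_\infty=0$.

The tolerance in Eq. 2 vanishes when no move matters, as Proposition 1 requires. Policies that satisfy it are ordered by their scales.

**Proposition 2.** *Let $y$ track $\bar\pi$ at scale $s$, and let $\tilde y$ track $\bar\pi$ at a scale $\tilde s\in[2s,\infty]$. At every state $x$ of height $h$, the exploitability of $y$ is at most $3s_h$, and*
$$
\Delta_x(y,\tilde y)\ge s_hT_s(x)/32 .
$$

The proof uses two features. First, $\bar\pi$ plays a bad action with probability inversely proportional to its gap. A smaller scale therefore earns a margin of order $s_h$ however large the gap is. Second, the multiplier shrinks with depth, so errors later in the game cannot cancel this margin.

It remains to track $\bar\pi$ from samples. Since $g$ is odd, we look for an estimate of $d$ whose error is almost *symmetric* when $T_s$ is small. We start from the identity
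$$
d(x)=\mathbb E\Big[a\Big(R+\sum_{j=1}^{h-1}\sigma(x_j)\delta(x_j)\Big)\Big], \tag{3}
$$
where $a$ and $R$ are the first action and the reward of the rollout. It holds because $V^\star$ equals the average of the two Q-values plus $\sigma\delta$.

We define estimates $\hat d_k(x)$, $k\ge1$, by recursion on the height. All calls use fresh randomness.

**Gap estimates.** Set $Z_0(x)=0$. For $i\ge1$, set $Z_i(x)=\hat d_i'(x)\operatorname{sign}\hat d_i(x)$, using two independent copies. This is the double estimator of van Hasselt (2010).

**Level $0$.** Draw a rollout, and then a sign in $\{-1,+1\}$ with conditional mean $aR$. Add independent uniform noise on $[-1,1]$ and call the result $X_0$.

**Level $i\ge1$.** Draw a rollout and set
$$
X_i=a\sum_{j=1}^{h-1}\sigma(x_j)\big(Z_i(x_j)-Z_{i-1}(x_j)\big).
$$

**Combining the levels.** For $0\le i\le k$, average $n_i=(k+1)4^{k-i}$ independent copies of $X_i$. Let $\hat d_k(x)$ be the sum of these averages.

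**Acting.** *Stage $k$* sets $s=2^{-k}$ and plays action $a$ with probability $\frac12\big(1+a\,\sigma(x)\,g(\hat d_k(x)/s_h)\big)$. By Eq. 1, this is $\bar\pi$ computed from the estimate.

**Proposition 3.** *For $k\ge8$, stage $k$ tracks $\bar\pi$ at scale $2^{-k}$. At height $h$ it makes at most $4^k(2k+2)^{2h}$ simulator calls.*

The planner of Theorem 1 runs the last stage it can afford. If it can afford none, it plays the prior.

### 3.4 The guaranteed value cannot be monotone

One could instead ask that the *guaranteed value* $\inf_zJ_x(y_N,z)$ never decrease. Consider the following two-move games, indexed by $p,q\in(-\frac12,\frac12)$. The maximizer either takes a sure reward of $\frac12$ or passes the move. In the second case, the minimizer chooses between Bernoulli rewards of means $\frac12+p$ and $\frac12+q$.

If a planner passes with probability $f_N(p,q)$, its guaranteed value at the root is
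$$
\underline V_N(p,q)=\tfrac12+f_N(p,q)\min\{p,q\}.
$$

**Theorem 2.** *The following holds for every planner.*

*(i) If $\underline V_N\ge\underline V_M$ on all these games for two budgets $N$ and $M$, then $f_N=f_M$.*

*(ii) Suppose that $V^\star-\underline V_N\le C_0/\sqrt N$ on all these games for all $N\ge1$. Then there are an integer $m\ge2$ and a constant $c>0$ such that, for every large $N$, one of the games has $\underline V_{mN}\le\underline V_N-c/\sqrt N$.*

By (i), a planner whose guaranteed value never decreases has the same continuous function $f_N$ at every budget. It cannot converge to optimal play, which is discontinuous in $(p,q)$. Likewise, a planner that never guarantees less than the prior must play the prior at the root of all these games.

The obstruction is the one found by Minsky and Papert (1969): the sign of a polynomial cannot describe the intersection of two half-planes.

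## 4 Making existing planners monotone

The first stage of Theorem 1 has a cost exponential in $L$, while practical planners often succeed with far fewer calls. In MDPs, we can keep the performance of any such planner on each instance.

**Theorem 3.** *Let $(z_M)_{M\ge1}$ be the policies of any planner for MDPs. There is a planner that uses it as a black box and has the following properties in every MDP and at every state $x$.*

*(i) $y_0=\pi_\theta$, and $V^{y_N}(x)$ is nondecreasing in $N$.*

*(ii) For $N\ge H$, $V^{y_N}(x)>V^{\pi_\theta}(x)$, unless the prior is optimal from $x$.*

*(iii) $V^{y_N}(x)\ge V^{z_M}(x)-1/M$ whenever $N\ge(2H\ell M)^C$, where $C$ is an absolute constant.*

As in Bousquet et al. (2022), we keep a current policy and test a candidate against it. An ordinary test sometimes accepts a slightly worse candidate, which already breaks monotonicity. We therefore subtract the test's conditional false-acceptance probability from its decision. The candidate then gets a weight that is exactly zero on average at a tie, and is sometimes slightly negative. The remaining loss is quadratic in the advantages, and a small policy gradient step pays for it.

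Call a procedure *$p$-mixed* if it computes a random probability vector with all entries at least $p$, and then samples its action from that vector.

**Proposition 4.** *In an MDP, let $y$ be the policy of a $p$-mixed procedure with budget $N_y$. Let $z$ be the policy of any procedure with budget $N_z$. Let $\kappa\in(0,\frac14]$ and $p'=\kappa p/2$. There is a $p'$-mixed procedure with budget*
$$
O\big(H^2\kappa^{-2}\log(1/p')\,(N_y+N_z+1)\big)
$$
*whose policy $y'$ satisfies $V^{y'}\ge\max\{V^y,\ V^z-4H\kappa\}$ at every state.*

**Conclusion.** With a simulator and a prior bounded away from zero, search can be made to never hurt in match play, at a rate that is optimal in $N$ up to logarithms. For the guaranteed value, this is impossible for any convergent planner with a hard budget. Our constructions are existence results with large constants, and we report no experiments. We have not proved an analogue of Theorem 3 for two-player games, and the guarantees do not cover errors in a learned simulator.

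## A Derivations for Section 3

### A.1 Properties of $g$

**Lemma 1.** *The function $g$ is odd, increasing, and strictly concave on $[0,\infty)$. It satisfies $|g|<1$, $g'\le\frac12$ and $|g''|\le1$. For $u\ge0$ and $\xi\in\mathbb R$,*

*(a) $u(1-g(u))\le1$;*

*(b) $u\,(g(u)-g(u/2))\ge\min\{u,1\}^2/6$;*

*(c) $u\,|g(u+\xi)-g(u)|\le2|\xi|$.*

*Proof.* With $c=(1+u^2)^{-1/2}$, we have $g'=c^2/(1+c)$. This is increasing and 1-Lipschitz in $c$, while $c$ is 1-Lipschitz in $u$ and strictly decreasing in $|u|$. The claims on the shape of $g$ follow.

The function $G(u)=ug(u)=\sqrt{1+u^2}-1$ is 1-Lipschitz and at least $u-1$. This gives (a). It also gives (c), because
$$
u\,(g(u+\xi)-g(u))=G(u+\xi)-G(u)-\xi g(u+\xi).
$$
The left side of (b) equals $1-3/(\sqrt{1+u^2}+\sqrt{4+u^2})$, which increases with $u$. The denominator is concave in $u^2$, so it is at least $3+0.6u^2$ on $[0,1]$. This gives (b). ∎

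### A.2 Proof of Proposition 2

Write $u,t,T$ for $u_s,t_s,T_s$, and $\beta,\tilde\beta$ for the biases of $y,\tilde y$. We use
$$
T_{\tilde s}\le T\le2,\qquad T(x)=t(x)+\frac{\mathbb E\,T(x_1)}{4B},
$$
with $T=0$ at terminal states.

**Exploitability.** At a state that it controls, $y$ gives up $(1-\beta)\delta$ of the minimax value. This is at most $2s_h\sqrt t$. For $u\le1$, this follows from $1-\beta\le2$. For $u>1$, it follows from Lemma 1(a) and Eq. 2.

Set $r=0$ at terminal states, and elsewhere
$$
r(x)=2s_h\sqrt{t(x)}+r'(x),\qquad r'(x)=\sum_aPr(x,a)=2\,\mathbb E\,r(x_1).
$$
By induction, the exploitability of $y$ at $x$ is at most $r(x)$. Unrolling the recursion and applying Cauchy–Schwarz gives
$$
r'(x)=2s_h\sum_{j=1}^{h-1}\Big(\frac2B\Big)^j\mathbb E\sqrt{t(x_j)}
\le2s_h\sqrt{T}\Big(\sum_{j\ge1}(16/B)^j\Big)^{1/2}\le\eta\,s_h\sqrt{T}. \tag{4}
$$
In particular, $r(x)\le3s_h$.

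**A recursion for the margin.** The margin $\Delta=\Delta_\cdot(y,\tilde y)$ is the sum of the two functions $J_\cdot(y,\tilde y)-V^\star$ and $V^\star-J_\cdot(\tilde y,y)$. Each is at least $-r$.

Fix $x$. Let $S$ be the function for the seating in which $y$ controls $x$, and let $\tilde S$ be the other one. Then
$$
S(x)=-(1-\beta)\delta+\sum_ay(a|x)\,PS(x,a),
$$
$$
\tilde S(x)=(1-\tilde\beta)\delta+\sum_a\tilde y(a|x)\,P\tilde S(x,a).
$$
For each action, the two probabilities differ by $|\beta-\tilde\beta|/2$. We add the equations and bound the unmatched probability using $S,\tilde S\ge-r$:
$$
\Delta(x)\ge(\beta-\tilde\beta)\delta+\sum_a\min\{y(a|x),\tilde y(a|x)\}\,P\Delta(x,a)-\tfrac12|\beta-\tilde\beta|\,r'(x). \tag{5}
$$
We now prove $\Delta\ge s_hT/32$ by induction on the height. Both sides vanish at height $0$. Let $v=u_{\tilde s}(x)$, so that $v\le u/2$.

**Case $u\ge1$.** Let $w=\max\{2v,1\}$, so that $w\le u$ and $v\le w/2\le\max\{v,1\}$. By Lemma 1(b),
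$$
g(u)-g(v)\ge g(w)-g(w/2)\ge\frac1{6w}.
$$
By Eq. 2, the two tracking errors add up to at most
$$
\eta\sqrt2\Big(\frac1u+\frac1{\max\{v,1\}}\Big)\le\frac{3\sqrt2\,\eta}{w}.
$$
Hence $\beta-\tilde\beta\ge1/(8w)\ge1/(8u)$.

The middle term of Eq. 5 is nonnegative by induction, and $r'\le s_h\le\delta$ by Eq. 4. Therefore
$$
\Delta(x)\ge(\beta-\tilde\beta)\delta/2\ge s_h/16\ge s_hT/32 .
$$

**Case $u<1$.** Here $u^2=t\le T$. Lemma 1 and Eq. 2 give
$$
(\beta-\tilde\beta)u\ge u^2/6-2\eta T,\qquad|\beta-\tilde\beta|\le u/2+2\eta\sqrt T\le\sqrt T .
$$
Also $|\beta|,|\tilde\beta|\le g(1)+\eta\sqrt2\le\frac12$, so all action probabilities are at least $\frac14$. By induction, the middle term of Eq. 5 is at least
$$
\tfrac12\,\mathbb E\,\Delta(x_1)\ge\frac{s_h}{64B}\,\mathbb E\,T(x_1)=\frac{s_h(T-u^2)}{16}.
$$
Together with Eq. 4, this yields
$$
\frac{\Delta(x)}{s_h}\ge\frac{u^2}6-2\eta T+\frac{T-u^2}{16}-\frac{\eta T}2\ge\Big(\frac1{16}-\frac{5\eta}2\Big)T\ge\frac T{32}. \qquad∎
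$$

### A.3 Proof of Proposition 3

Let $K=300$. For a state $x$ of height $h\ge1$ and $k\ge0$, define
$$
m_k(x)\triangleq\min\{\delta(x)^2,\ K^h4^{-k}\},\qquad
\Omega_k(x)\triangleq\sum_{j=0}^{h-1}K^j\,\mathbb E\,m_k(x_j).
$$
Since $\delta\le\frac12$, we have $4^{-k}\delta^2\le m_k$. For $i\le k$, we have $\Omega_i\le4^{k-i}\Omega_k$. A random variable $W$ is *symmetric* if $-W$ has the same law.

**Lemma 2.** *For $k\ge1$, we have $\mathbb E(\hat d_k(x)-d(x))^2\le K^h4^{-k}$. Moreover, $\hat d_k(x)-d(x)=W+D$, where $W$ and $D$ are bounded functions of the randomness of the call, $W$ is symmetric, and*
$$
\mathbb E D^2\le2\cdot4^{-k}\delta(x)^2+\Omega_k(x)-m_k(x). \tag{6}
$$

*Proof.* We use induction on the height, for all $k$ at once. We repeatedly apply
$$
\Big(\sum_{j\ge1}b_j\Big)^2\le\sum_{j\ge1}2^jb_j^2,\qquad\sum_{j\ge1}(2/K)^j=\frac1{149}.
$$
Sums over the rollout run over $1\le j\le h-1$. They are empty when $h=1$, so the argument also covers the base case.

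**Gap estimates.** At a state of height $h'<h$ and for $i\ge1$,
$$
Z_i-\delta=(\hat d_i'-d)\operatorname{sign}\hat d_i+(d\operatorname{sign}\hat d_i-\delta).
$$
The last term has absolute value at most $2\min\{\delta,|\hat d_i-d|\}$.

By induction, $\hat d_i'-d=W'+D'$ with $W'$ symmetric and $\mathbb ED'^2\le2\Omega_i$. The variable $W_i^Z=W'\operatorname{sign}\hat d_i$ is symmetric, because $W'$ is independent of $\hat d_i$. With $D_i^Z=Z_i-\delta-W_i^Z$, we get
$$
\mathbb E(Z_i-\delta)^2\le9K^{h'}4^{-i},\qquad
\mathbb E(D_i^Z)^2\le4\Omega_i+8m_i\le12\,\Omega_i . \tag{7}
$$
These bounds also hold for $i=0$, with $W_0^Z=0$.

**Level $0$.** Let $\mu=\mathbb E[aR]$. The density of $X_0$ is $(1+\mu)/4$ on $[0,2]$ and $(1-\mu)/4$ on $[-2,0]$. If $F$ is its distribution function, then
$$
W_0\triangleq4F(X_0)-2=X_0-\mu(2-|X_0|)
$$
is uniform on $[-2,2]$. Thus $X_0=\mu+W_0+D_0$, where $W_0$ is symmetric and $|D_0|\le|\mu|$. Also $\mathbb EX_0=\mu$ and $\mathbb EX_0^2=\frac43$.

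**Levels $i\ge1$.** Write $X_i=W_i+D_i$, where
$$
W_i=a\sum_j\sigma(x_j)(W_i^Z-W_{i-1}^Z)(x_j),\qquad
D_i=a\sum_j\sigma(x_j)(D_i^Z-D_{i-1}^Z)(x_j).
$$
Given the rollout, $W_i$ is a sum of independent symmetric variables. It is therefore symmetric. Set
$$
\Gamma=\sum_j2^j\,\mathbb E\,\Omega_k(x_j).
$$
Expanding $\Omega_k$ and exchanging the sums gives $\Gamma\le(\Omega_k(x)-m_k(x))/149$. By Eq. 7, for $1\le i\le k$,
$$
\mathbb EX_i^2\le\frac{90}{149}K^h4^{-i},\qquad\mathbb ED_i^2\le120\cdot4^{k-i}\,\Gamma .
$$

**Combining the levels.** The means telescope. By Eq. 3, the bias is
$$
b\triangleq\mathbb E\hat d_k-d=\mathbb E\Big[a\sum_j\sigma(x_j)(Z_k-\delta)(x_j)\Big].
$$
Since $W_k^Z$ has mean zero given the rollout, we may replace $Z_k-\delta$ by $D_k^Z$ here. Eq. 7 then gives both $b^2\le\frac9{149}K^h4^{-k}$ and $b^2\le12\Gamma$. By independence of the samples,
$$
\mathbb E(\hat d_k-d)^2\le b^2+\sum_{i=0}^k\frac{\mathbb EX_i^2}{n_i}\le4^{-k}\Big(\frac43+\frac{99}{149}K^h\Big)\le K^h4^{-k}.
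$$

Let $W$ be the sum over levels of the averages of the $W_i$. It is a sum of independent symmetric variables, hence symmetric. The remainder $D=\hat d_k-d-W$ has mean $b$ and variance at most $\sum_i\mathbb ED_i^2/n_i$.

Eq. 3 gives $|\mu|\le\delta(x)+\sum_j\mathbb E\delta(x_j)$, so $4^{-k}\mu^2\le2\cdot4^{-k}\delta(x)^2+2\Gamma$. Therefore
$$
\mathbb ED^2\le2\cdot4^{-k}\delta(x)^2+(12+2+120)\Gamma,
$$
which implies Eq. 6. ∎

**Tracking.** Let $s=2^{-k}$ and $\xi=\operatorname{sign}(d)(\hat d_k-d)/s_h$. Stage $k$ has bias $\beta=\mathbb E\,g(u+\xi)$. Lemma 2 gives $\mathbb E|\xi|\le\sqrt K/B\le\eta/2$.

If $u\ge1$, then $T\ge1$, and Lemma 1(c) gives $u|\beta-g(u)|\le\eta$. This implies Eq. 2.

Suppose that $u<1$. Since $K\le B^2$, we have $m_k(x_j)\le s_{h-j}^2\,t(x_j)$. Eq. 6 gives
$$
\frac{\mathbb ED^2}{s_h^2}\le2\cdot4^{-k}u^2+\sum_{j=1}^{h-1}\Big(\frac K{B^2}\Big)^j\mathbb E\,t(x_j)\le\eta^2T,
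$$
because $2\cdot4^{-8}\le\eta^2$ and $4K/B\le\eta^2$.

As $g$ is odd and $W$ is symmetric, $\mathbb E\,g(W/s_h)=0$. Since $g'\le\frac12$, it follows that $|\mathbb E\,g(\xi)|\le\eta\sqrt T/2$. Finally, $|g''|\le1$ gives $|g(u+\xi)-g(u)-g(\xi)|\le u|\xi|$. Hence
$$
|\beta-g(u)|\le\eta u/2+\eta\sqrt T/2\le\eta\sqrt T .
$$

**Cost.** Let $\Lambda=(2k+2)^2\ge16$. Assume inductively that $\hat d_i$ costs at most $4^i\Lambda^{h'}$ calls for all $i\le k$ and $h'<h$. One copy of $X_i$ then costs at most
$$
h+\tfrac52\,4^i\sum_{h'=1}^{h-1}\Lambda^{h'}\le4\cdot4^i\Lambda^{h-1}.
$$
Multiplying by $n_i$ and summing over the $k+1$ levels gives $4^k\Lambda^h$. The same calculation applies to every index below $k$. ∎

### A.4 Proof of Theorem 1

We expand each move into $\ell$ binary moves. At a state $x$, partition $[0,1)$ into half-open intervals of lengths $\pi_\theta(a|x)$. On arrival at $x$, draw $U$ uniformly from $[0,1)$ and include it in the state. For $0\le i<2^\ell$, give slot $i$ the action whose interval contains $(i+U)2^{-\ell}$. The owner of $x$ chooses a slot bit by bit, and the action in that slot is played.

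Each interval has length at least $2^{-\ell}$, so every action occupies a slot. The minimax value at $(x,U)$ is therefore $V^\star(x)$. Averaged over $U$, a uniform slot gives an action with law $\pi_\theta(\cdot|x)$. The expanded game has horizon $L$, and each of its transitions needs at most one call to the original simulator.

At budget $N$, take the largest $k\ge8$ with $N_k\le N$. Draw $U$, run stage $k$ for each of the $\ell$ bits, and return the resulting action. If there is no such $k$, sample from the prior. By Proposition 3, this respects the budget.

Margins in the original game are averages over $U$ of margins in the expanded game. Propositions 2 and 3 therefore give monotonicity.

Suppose that the margin between two distinct stages, or between a stage and the prior, is zero at $x$. Then $T_s(x,U)=0$ almost surely, so $\delta$ vanishes almost surely along prior rollouts. The trajectory law of any pair of policies is absolutely continuous with respect to that of the prior. Every pair therefore has value $V^\star(x)$.

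Every opponent in the original game can be implemented in the expanded game. For $N_k\le N<N_{k+1}$, the exploitability is thus at most
$$
3B^L2^{-k}\le\frac{6\sqrt\ell\,B^L(2k+4)^L}{\sqrt N}.
$$
Since $2k\le\log_2N$ and $\ell\le L$, this has the stated form. For $2\le N<N_8$, the stated bound exceeds $1$ when $C$ is large enough. ∎

### A.5 Proof of Theorem 2

**Lemma 3.** *Let $\Phi$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$. If $\Phi(u,v)\min\{u,v\}\ge0$ on a real neighborhood of the origin, then $\Phi\equiv0$.*

*Proof.* Otherwise, write $\Phi(u,v)=u^j\Psi(u,v)$, with $\Psi$ entire and $\Psi(0,\cdot)\not\equiv0$. The zeros of $\Psi(0,\cdot)$ are isolated.

Choose a small $v>0$ with $\Psi(0,v)\ne0$. Then $\Phi(\cdot,v)$ changes sign at $0$, so $j$ is odd. Now choose a small $v<0$ with $\Psi(0,v)\ne0$. Then $\Phi(\cdot,v)\le0$ on both sides of $0$, so $j$ is even. This is a contradiction. ∎

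**Proof of (i).** Draw $N$ outcomes of each Bernoulli reward in advance. Given these outcomes, the probability of passing lies in $[0,1]$ and does not depend on $(p,q)$. Summing over outcomes shows that $f_N$ is a polynomial. Apply Lemma 3 to $f_N-f_M$.

**Proof of (ii).** For complex $p$,
$$
|\tfrac12+p|+|\tfrac12-p|\le\sqrt{1+4|p|^2}\le e^{2|p|^2}.
$$
The same sum over outcomes therefore gives $|f_N(p,q)|\le e^{2N(|p|^2+|q|^2)}$ on $\mathbb C^2$.

Fix an integer $m\ge2$ with $m>(16e^4C_0)^2$, and set
$$
F_N(u,v)=f_N\Big(\frac u{\sqrt N},\frac v{\sqrt N}\Big),\qquad
\tilde F_N(u,v)=f_{mN}\Big(\frac u{\sqrt N},\frac v{\sqrt N}\Big).
$$
Suppose that the claim fails for this $m$. Then, along a sequence $N\to\infty$,
$$
(\tilde F_N-F_N)(u,v)\min\{u,v\}\ge-o(1)\qquad\text{for all real }|u|,|v|<\sqrt N/2 .
$$
Both families are locally bounded on $\mathbb C^2$. By Montel's theorem, they converge along a subsequence to entire functions $F$ and $\tilde F$. Lemma 3 gives $F=\tilde F$.

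For $u>0$, the error bound at budget $mN$ gives
$$
u\,(1-\tilde F(u,u))\le C_0/\sqrt m,\qquad u\,\tilde F(-u,-u)\le C_0/\sqrt m .
$$
Let $\phi(u)=F(u,u)-F(-u,-u)$ and $u_0=4C_0/\sqrt m<1$. These inequalities give $\phi(u_0)\ge\frac12$.

On the other hand, $\phi(0)=0$ and $|\phi|\le2e^4$ on the unit disc. Schwarz's lemma gives $\phi(u_0)\le2e^4u_0<\frac12$, a contradiction. ∎

## B Derivations for Section 4

### B.1 Proof of Proposition 4

Let $c_h=(p'/4)^h$. Choose an integer $n\ge4/\kappa$ such that $\tau\triangleq e^{-n\kappa^2/32}$ satisfies $2n\tau\le c_H$. Some $n=O(H\kappa^{-2}\log(1/p'))$ suffices. Note that $\tau\le p'\le\kappa$. At a state $x$ of height $h\ge1$, let $\rho=4\kappa(h-1)$.

**The test.** Run $n$ rollouts of $z$ and $n$ rollouts of $y$ from $x$. Round their rewards independently to bits $X_i$ and $Y_i$ with the same means. Let $I$ be the indicator of
$$
\sum_i(X_i-Y_i)\ge n(\rho+\kappa/2).
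$$
Let $m$ be the number of indices with $X_i\ne Y_i$. Let $I_0$ be the probability that a sum of $m$ fair signs reaches the same threshold. Define
$$
\hat\psi=(1-2\kappa)(I-I_0),\qquad\psi=\mathbb E\hat\psi,\qquad G=V^z-V^y .
$$

**Lemma 4.** *We have $-\tau\le\hat\psi\le1-2\kappa$, and:*

*(a) if $G(x)\ge0$, then $\psi\ge0$;*

*(b) if $G(x)\le\rho$, then $|\psi|\le c_H|G(x)|$;*

*(c) if $G(x)\ge\rho+\kappa$, then $\psi\ge1-4\kappa$.*

*Proof.* Hoeffding's inequality gives $I_0\le\tau$, which proves the range. In case (c) it also gives $\mathbb EI\ge1-\tau$, so $\psi\ge(1-2\kappa)(1-2\tau)\ge1-4\kappa$.

Given $m$, the nonzero differences $X_i-Y_i$ are independent signs. They favor $+1$ when $G(x)>0$ and are fair when $G(x)=0$. This proves (a), and shows that $\psi=0$ when $G(x)=0$.

For (b), fix $V^y(x)$ and view $\psi$ as a polynomial in the common mean $v$ of the $X_i$. Its derivative is
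$$
\sum_i\big(\mathbb E[\hat\psi\mid X_i=1]-\mathbb E[\hat\psi\mid X_i=0]\big).
$$
Suppose that $v\le V^y(x)+\rho$. Whatever the value of $X_i$, the event $I=1$ requires the sum of the other $n-1$ differences to exceed its mean by at least $n\kappa/2-1\ge n\kappa/4$. This has probability at most $\tau$. Both conditional expectations therefore lie in $[-\tau,\tau]$, and the derivative has absolute value at most $2n\tau\le c_H$. Integrating from $V^y(x)$ to $V^z(x)$ proves (b). ∎

**The procedure.** Independently of the test and of each other, obtain a vector $\hat y$ from the procedure for $y$, two actions $a,b\sim y(\cdot|x)$, and an action $c\sim z(\cdot|x)$. Let $R$ be the reward of a rollout that starts with $a$ and then follows $y$. With $e_a$ denoting a basis vector, sample the action from
$$
\kappa\big(Re_a+(1-R)e_b\big)+(1-\kappa-\hat\psi)\,\hat y+\hat\psi\,e_c .
$$
The entries sum to $1$ and are at least $\kappa p-\tau\ge p'$. The procedure uses $O(n)$ rollouts, each costing at most $H(N_y+N_z+1)$ calls. This gives the stated budget.

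Let $A=Q^y(x,\cdot)-V^y(x)$. With products taken entrywise, the resulting policy at $x$ is
$$
y'=\kappa\,y\,(1+A)+(1-\kappa-\psi)\,y+\psi z .
$$
Since $1+A\ge0$, every entry of $y'-\max\{\psi,0\}\,z$ is at least $p'$.

**The induction.** Let $U=V^{y'}-V^y$. We prove that, at height $h$,
$$
U\ge c_hG^2\qquad\text{and}\qquad U\ge G-4\kappa h. \tag{8}
$$
These inequalities imply the proposition, and they hold at height $0$.

At height $h\ge1$, the Bellman equations give
$$
U(x)=\kappa\langle y,A^2\rangle+\psi\langle z,A\rangle+\langle y',PU\rangle,\qquad
G(x)=\langle z,A\rangle+\langle z,PG\rangle, \tag{9}
$$
where inner products are over the actions at $x$. Define
$$
\Lambda=\kappa\langle y,A^2\rangle+p'\langle z,PU\rangle .
$$
Since $y\ge pz$ entrywise, Jensen's inequality and the induction hypothesis give
$$
\Lambda\ge2p'\langle z,A\rangle^2+p'c_{h-1}\langle z,PG\rangle^2\ge4c_h\big(\langle z,A\rangle^2+\langle z,PG\rangle^2\big).
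$$
Consequently,
$$
G(x)^2\le\frac{\Lambda}{2c_h},\qquad|G(x)\langle z,A\rangle|\le\frac{\Lambda}{2c_h}. \tag{10}
$$

Suppose that $G(x)<\rho$. By induction $PU\ge0$, so Eq. 9, Lemma 4(b) and Eq. 10 give
$$
U(x)\ge\Lambda-c_H|G(x)\langle z,A\rangle|\ge\Lambda/2 .
$$

Suppose instead that $G(x)\ge\rho$. Then $\psi\ge0$, and $P(U-G)\ge-\rho$ by induction. Hence
$$
\begin{aligned}
U(x)&=\kappa\langle y,A^2\rangle+\langle y'-\psi z,PU\rangle+\psi\big(G(x)+\langle z,P(U-G)\rangle\big)\\
&\ge\Lambda+\psi\,(G(x)-\rho).
\end{aligned} \tag{11}
$$

In both cases $U(x)\ge\Lambda/2\ge c_hG(x)^2$, which is the first part of Eq. 8.

If $G(x)<\rho+\kappa$, the second part follows from $U(x)\ge0$. Otherwise, Lemma 4(c), Eq. 11 and $G\le1$ give $U(x)\ge G(x)-\rho-4\kappa=G(x)-4\kappa h$. ∎

### B.2 Proof of Theorem 3

We define a sequence of stages with policies $y^{(k)}$. At each budget, the planner runs the last stage it can afford. Stage $0$ is the prior.

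**Stage 1.** Draw $a\sim\pi_\theta(\cdot|x)$ and complete one rollout of the prior, with reward $R$. Sample from $(1-R/2)\pi_\theta+(R/2)e_a$, which is the update of Cross (1973). This costs at most $H$ calls and is $2^{-\ell-1}$-mixed.

Its policy is $y^{(1)}=\pi_\theta\big(1+\frac12(Q^{\pi_\theta}-V^{\pi_\theta})\big)$. Summing advantages along a trajectory of $y^{(1)}$ gives
$$
V^{y^{(1)}}(x)-V^{\pi_\theta}(x)=\frac12\,\mathbb E_{y^{(1)}}\sum_{j=0}^{h-1}\operatorname{Var}_{a\sim\pi_\theta(\cdot|x_j)}Q^{\pi_\theta}(x_j,a)\ge0 .
$$
If this is zero, all advantages of the prior vanish almost surely under $y^{(1)}$. Since $y^{(1)}$ has full support, they then vanish almost surely under every policy, so the prior is optimal from $x$.

**Stage $k\ge2$.** Let $M_1=2H\ell$, $M_k=M_{k-1}^2$ and $\kappa=1/(6HM_k)$. We build a candidate $z$ by policy switching (Chang et al., 2004).

At state $x$, estimate each $V^{z_m}(x)$, $m\le M_k$, from $M_k/\kappa^2$ rollouts. Then act with a fresh call to the planner that has the best estimate. The sum of the variances of the estimates is at most $\kappa^2$, so the expected largest error is at most $\kappa$.

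With $\bar V=\max_{m\le M_k}V^{z_m}$, this gives $\langle z,P\bar V\rangle\ge\bar V(x)-2\kappa$ at each state. By induction on the height, $V^z\ge\bar V-2H\kappa$.

Stage $k$ is the result of applying Proposition 4 to stage $k-1$ and this candidate. It satisfies
$$
V^{y^{(k)}}\ge\max\big\{V^{y^{(k-1)}},\ \bar V-1/M_k\big\}. \tag{12}
$$
Together with stage 1, this proves (i) and (ii).

**Cost.** Stage $k$ is $p_k$-mixed with $p_k=p_{k-1}/(12HM_k)$. Hence $\log(1/p_k)=O(\ell+\log M_k)=O(M_k)$. The cost of the candidate is polynomial in $M_k$. By Proposition 4, the stage budgets $b_k$ satisfy
$$
b_k+1\le M_k^{C_1}(b_{k-1}+1)
$$
for an absolute constant $C_1\ge1$. Since $b_1=H$ and $M_k=M_{k-1}^2$, induction gives $b_k+1\le M_k^{2C_1}$.

Given $M$, the least $k\ge2$ with $M_k\ge M$ satisfies $M_k\le(2H\ell M)^2$. That stage is affordable once $N\ge(2H\ell M)^{4C_1}$. Eq. 12 and part (i) then give (iii). ∎
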